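\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\def\Reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\sX{{\mathsf X}}
\def\sU{{\mathsf U}}
\def\sY{{\mathsf Y}}
\def\sZ{{\mathsf Z}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cM{{\mathcal M}}
\def\cO{{\mathcal O}}
\def\cP{{\mathcal P}}
\def\wh#1{\widehat{#1}}
\def\bd#1{\boldsymbol{#1}}
\def\ave#1{\langle #1 \rangle}
\def\deq{\triangleq}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Steer, don't stationarize: the minimax regret\\ of online Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an online Markov decision process, an agent controls a known, uniformly mixing system while an oblivious adversary changes the cost at every step. Guan, Raginsky and Willett bounded the regret by the value of a relaxation plus a stationarization error, which is controlled by making the policy change slowly. We show how to turn any admissible stateless relaxation into a strategy for which this error is replaced by an explicit term of optimal order. As a consequence, with $S$ states, $A$ actions, mixing time $\tau$ and horizon $T$, the minimax regret is
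\[
\Theta\Big(\min\Big\{T,\ \sqrt{T\big(\log A+\tau\min\{\log S,\ \tau\log A\}\big)}\Big\}\Big),
\]
with universal constants, for all $S,A\ge2$ and $\tau,T\ge1$. In particular, the best bound independent of $S$ has order $\tau\sqrt{T\log A}$; the previous record was $\tau^{3/2}\sqrt{T\log A}$. The same construction shows that the minimax regret under bandit feedback is $\min\{T,\sqrt{TS(A+\tau)}\}$ up to logarithmic factors, with no lower bound imposed on the stationary probabilities.
\end{abstract}

\section{Introduction}

A Markov decision process (MDP) describes an agent whose actions determine both what it pays now and where it will be next \cite{Puterman}. In the classical theory the cost function is fixed. The \emph{online} MDP problem \cite{EvenDar,Yu} keeps the transition law fixed and known, but allows an arbitrary sequence of cost functions, each disclosed only after the agent has acted. Performance is measured by the regret against the best stationary policy in hindsight. The standard hypothesis is that every policy contracts total variation distance by a factor $e^{-1/\tau}$ per step. The problem thus has four parameters: the numbers $S$ and $A$ of states and actions, the mixing time $\tau$, and the horizon $T$.

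Two kinds of upper bound are known. Even-Dar et al.~\cite{EvenDar} ran an experts algorithm in each state and obtained regret $O(\tau^2\sqrt{T\log A})$, whatever the number of states. Neu et al.~\cite{Neu} sharpened this to $O(\tau^{3/2}\sqrt{T\log A})$. Regularized optimization over occupation measures \cite{Dick,Cardoso,Zhao} has a better dependence on $\tau$ but depends on $S$; the bound of Rivera Cardoso et al.~\cite{Cardoso} is $O(\tau+\sqrt{\tau T\log(SA)}\,\log T)$. To our knowledge, the optimal joint dependence on the four parameters has not been determined.

Less is known under bandit feedback, where the agent sees only the cost it pays. Neu et al.~\cite{Neu} obtained $\widetilde O(\sqrt{\tau^3AT/\beta})$, assuming that every policy gives every state stationary probability at least $\beta>0$. Note that $\beta\le1/S$. We know of no earlier $\sqrt T$ bound for this model without such an assumption. Some mixing hypothesis is needed, because in communicating MDPs the bandit regret can be of order $T^{2/3}$ \cite{Dekel,Dai}. Episodic problems are better understood, both with known \cite{Zimin} and, recently, with unknown transitions \cite{LiTsuchiya,Zhang}. There the state is reset whenever the cost changes, so the difficulty studied here is absent.

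Our starting point is the work of Guan, Raginsky and Willett \cite{GRW}, who extended the relaxation method of Rakhlin et al.~\cite{Rakhlin} to online MDPs (see \cite{Bhatia} for a later minimax treatment of learning with dynamics). Their main results, Theorems~1 and~2 of \cite{GRW}, cover both kinds of algorithm above. They bound the regret by the value of a relaxation for a problem without dynamics, plus a \emph{stationarization error}: the cumulative distance between the law of the state and the invariant law of the current policy. Admissibility of the relaxation says nothing about this error, which has to be estimated for each algorithm. We show that a different passage from relaxations to policies makes that estimate unnecessary and attains the minimax rate.

After a summary of the results and some notation, Section~\ref{sec:setup} states the problem. Section~\ref{sec:framework} gives the general construction and the main theorem. Section~\ref{sec:algorithms} derives algorithms for the two feedback models, Section~\ref{sec:lower} gives matching lower bounds, and Section~\ref{sec:conclusions} lists open questions. The proofs are in the appendices.

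\subsection{Summary of contributions}

The following statements are for costs in $[-1,1]$.
\begin{enumerate}
\item Every admissible relaxation for stateless prediction over state-action pairs yields a strategy with
\[
\text{Expected regret}\le2\times\text{Relaxation}+O\big(\sqrt{\tau rT}+\tau\big),
\]
where $r\le\min\{\log S,(\tau+1)\log A\}$ bounds the relative-entropy radius of the comparators' invariant laws (Theorem~\ref{thm:main}). The stateless algorithm may change its prediction arbitrarily fast.
\item Exponential weights then gives the rate displayed in the abstract (Theorem~\ref{thm:full}), at the price of one convex program per round. Even if the factor $\log T$ is deleted from the bound of \cite{Cardoso}, the better of the bounds in \cite{Neu,Cardoso} exceeds this rate by a factor of order $\sqrt\tau$ when $\log S\ge\tau^2\log A$, and also when $\log A\ge\tau\log S$.
\item Under bandit feedback we obtain $\widetilde O(\sqrt{TS(A+\tau)})$ from uniform mixing alone (Theorem~\ref{thm:bandit}). Up to logarithms, this improves on \cite{Neu} even when $\beta=1/S$.
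\item We prove lower bounds that match the full-information bound up to a universal constant, and the bandit bound up to logarithmic factors (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Notation}

The state and action spaces are $\sX$ and $\sU$, of sizes $S,A\ge2$, and $\sZ=\sX\times\sU$. We write $\cP(\cdot)$ for the set of distributions on a finite set, $\ave{\nu,f}=\sum_z\nu(z)f(z)$, and $D(\cdot\|\cdot)$ for relative entropy. Logarithms are natural unless a base is shown. Pinsker's inequality reads $\|\mu-\mu'\|_1^2\le2D(\mu\|\mu')$.

Let $\cM$ be the set of randomized Markov policies $P(u|x)$, and let $P_0(u|x)=1/A$ be the uniform policy. Given the transition kernel $K(y|x,u)$, put $K_P(y|x)=\sum_uP(u|x)K(y|x,u)$ and $(\mu\otimes P)(x,u)=\mu(x)P(u|x)$. The state marginal of $\nu\in\cP(\sZ)$ is $\pi_\nu$, and $P_\nu$ is any policy with $\nu=\pi_\nu\otimes P_\nu$. The state-action polytope is
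\[
\cG\deq\Big\{\nu\in\cP(\sZ):\ \sum_{x,u}\nu(x,u)K(y|x,u)=\pi_\nu(y)\ \text{ for all }y\in\sX\Big\}.
\]
Thus $\nu\in\cG$ if and only if $\pi_\nu K_{P_\nu}=\pi_\nu$.

\section{Problem formulation}\label{sec:setup}

The agent knows $K$, the horizon $T$, and a class $\cF\subset\Reals^{\sZ}$ of costs. We take $\cF$ to be compact, convex and symmetric about the origin, with $C_\cF\deq\max_{f\in\cF}\|f\|_\infty>0$. Every bounded class is contained in one of this form. The game is as follows.
\begin{center}
\begin{tabular}{|l|}
\hline
The environment secretly fixes $\bd f=(f_1,\dots,f_T)\in\cF^T$; the initial state is $X_1=x$\\
for $t=1,\dots,T$\\
\quad The agent sees $X_t$, draws an action $U_t$, and pays $f_t(X_t,U_t)$\\
\quad It is told $f_t$ (full information) or only $f_t(X_t,U_t)$ (bandit feedback)\\
\quad The next state is drawn from $K(\cdot|X_t,U_t)$\\
end for\\
\hline
\end{tabular}
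\end{center}
A strategy $\bd\gamma$ specifies the law of each $U_t$ given what the agent has seen. As in \cite{EvenDar,Neu,GRW,Cardoso}, we assume throughout that, for some $\tau\ge1$,
\begin{equation}\label{eq:mix}
\|\mu K_P-\mu'K_P\|_1\le e^{-1/\tau}\|\mu-\mu'\|_1\qquad\text{for all }P\in\cM,\ \mu,\mu'\in\cP(\sX).
\end{equation}
We abbreviate
\[
\kappa\deq e^{-1/\tau},\qquad\theta\deq\frac1{1-\kappa},\qquad\text{so that}\quad\tau\le\theta\le\tau+1\le2\tau .
\]
Each policy $P$ has a unique invariant law $\pi_P$, and $\cG=\{\pi_P\otimes P:P\in\cM\}$. The steady-state regret against a nonempty compact convex set $\cG'\subseteq\cG$ is
\[
R_x^{\bd\gamma,\bd f}(\cG')\deq\E\sum_{t=1}^Tf_t(X_t,U_t)-\min_{\nu\in\cG'}\sum_{t=1}^T\ave{\nu,f_t}.
\]
We omit the argument when $\cG'=\cG$. Starting the comparator policy from $x$, instead of from its invariant law, changes the regret by at most $2C_\cF\theta$.

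\subsection{Minimax regret}

For $\cF=[-1,1]^{\sZ}$, define
\[
V_{\rm full}(S,A,\tau,T)\deq\sup_{K,x}\ \inf_{\bd\gamma}\ \sup_{\bd f}\ R_x^{\bd\gamma,\bd f},
\]
where $K$ ranges over kernels satisfying \eqref{eq:mix} and $\bd\gamma$ over full-information strategies. Define $V_{\rm band}$ in the same way with bandit strategies. Clearly $V_{\rm full}\le V_{\rm band}\le2T$.

\subsection{Major challenges}

Suppose that a stateless algorithm proposes $\nu_t\in\cG$, the agent plays $P_{\nu_t}$, and $X_t$ has law $\mu_t$. The stationarization error of \cite{GRW} is
\begin{equation}\label{eq:staterr}
C_\cF\sum_{t=1}^T\|\mu_t-\pi_{\nu_t}\|_1 .
\end{equation}
It is usually bounded by the total movement of the algorithm times a power of $\tau$. This forces a small learning rate in every direction, including those that hardly affect the state. Under bandit feedback there is a second problem. A small value of \eqref{eq:staterr} does not bound the ratios $\pi_{\nu_t}(x)/\mu_t(x)$, which govern the variance of importance-weighted estimates. We address both problems by letting the policy depend on the current law of the state as well as on the proposal.

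\section{The general framework: steering the law of the state}\label{sec:framework}

The agent keeps a distribution $w_t\in\cP(\sX)$ that follows the true dynamics, $w_{t+1}=w_tK_{P_t}$, from an initial value $w_1$ of its choice. Progress against a comparator $\nu$ is measured by $D(\pi_\nu\|w_t)$. If the agent knew $\nu$ and played $P_\nu$, its excess cost would be at most $C_\cF\|w_t-\pi_\nu\|_1$, while the relative entropy would fall by at least a multiple of the square of this distance. A minimax argument gives one policy that does as well for all $\nu$ at once.

\subsection{The steering step}

The decrease of relative entropy comes from the following theorem of Cohen et al.~\cite{Cohen}. By \eqref{eq:mix}, it applies to every $K_P$.

\begin{lemma}[Strong data processing \cite{Cohen}]\label{lem:sdpi}
If a stochastic matrix $Q$ satisfies $\|\mu Q-\mu'Q\|_1\le\kappa\|\mu-\mu'\|_1$ for all distributions $\mu,\mu'$, then $D(\mu Q\|\mu'Q)\le\kappa D(\mu\|\mu')$ for all $\mu,\mu'$.
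\end{lemma}

Say that $w\in\cP(\sX)$ \emph{covers} $\cG'$ if $D(\pi_\nu\|w)<\infty$ for all $\nu\in\cG'$. Given such a $w$, a proposal $q\in\cP(\sZ)$ and $\alpha>0$, consider an auxiliary game. The agent picks a policy $P\in\cM$ and a forecast $m\in\cF$ of the cost, an opponent picks $(\nu,f)\in\cG'\times\cF$, and the agent pays
\begin{equation}\label{eq:J}
J(P,m;\nu,f)\deq\ave{w\otimes P-q,f}+\ave{q-\nu,m}+\alpha\big[D(\pi_\nu\|wK_P)-D(\pi_\nu\|w)\big].
\end{equation}

\begin{lemma}[Steering principle]\label{lem:steer}
If $w$ covers $\cG'$, then for every $q\in\cP(\sZ)$,
\[
\min_{(P,m)\in\cM\times\cF}\ \sup_{(\nu,f)\in\cG'\times\cF}J(P,m;\nu,f)\le\frac{C_\cF^2\theta}{2\alpha}.
\]
The minimum is attained, and $wK_P$ covers $\cG'$ for every minimizer $(P,m)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:steer}.\end{proof}

Let ${\rm Steer}(w,q)$ denote a minimizer, selected by a fixed rule. Choose $w_1\in\cP(\sX)$, $r\in(0,\infty)$ and $\alpha$ with
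\begin{equation}\label{eq:radius}
\sup_{\nu\in\cG'}D(\pi_\nu\|w_1)\le r,\qquad\alpha=C_\cF\sqrt{\frac{\theta T}{2r}} .
\end{equation}
Any sequence of proposals $q_t\in\cP(\sZ)$ then generates
\begin{equation}\label{eq:recursion}
(P_t,m_t)={\rm Steer}(w_t,q_t),\qquad p_t=w_t\otimes P_t,\qquad w_{t+1}=w_tK_{P_t}.
\end{equation}

\begin{proposition}\label{pps:track}
For all $q_1,\dots,q_T\in\cP(\sZ)$, all $e_1,\dots,e_T\in\cF$ and all $\nu\in\cG'$,
\[
\sum_{t=1}^T\big[\ave{p_t-q_t,e_t}+\ave{q_t-\nu,m_t}\big]\le C_\cF\sqrt{2\theta rT}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The radius $r$ can be bounded without reference to the number of states.

\begin{proposition}\label{pps:radius}
The inequality in \eqref{eq:radius} holds with $r=\log S$ if $w_1$ is uniform, and with $r=\theta\log A$ if $w_1=\pi_{P_0}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:radius}.\end{proof}

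\subsection{From relaxations to strategies}

Following \cite{Rakhlin}, functions $\wh V_t:\cF^t\to\Reals$, $0\le t\le T$, together with proposals $q_t=q_t(g^{t-1})\in\cP(\sZ)$, form an \emph{admissible relaxation} if, for all $g^T=(g_1,\dots,g_T)\in\cF^T$ and $1\le t\le T$,
\begin{equation}\label{eq:admissible}
\ave{q_t,g_t}+\wh V_t(g^t)\le\wh V_{t-1}(g^{t-1}),\qquad
\wh V_T(g^T)\ge-\min_{\nu\in\cG'}\sum_{s=1}^T\ave{\nu,g_s}.
\end{equation}
This is the condition used in Theorem~2 of \cite{GRW}, except that $q_t$ need not belong to $\cG'$, or even to $\cG$. We associate to it the following full-information strategy $\wh{\bd\gamma}$.
\begin{center}
\begin{tabular}{|l|}
\hline
Choose $w_1$, $r$ and $\alpha$ as in \eqref{eq:radius}\\
for $t=1,\dots,T$\\
\quad Get the proposal $q_t=q_t(g^{t-1})$ and compute $P_t,m_t,w_{t+1}$ from \eqref{eq:recursion}\\
\quad Draw $U_t\sim P_t(\cdot|X_t)$ and observe $f_t$\\
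\quad Give the relaxation the cost $g_t=(f_t-m_t)/2\in\cF$\\
end for\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:mix}. For every admissible relaxation, every initial state $x$ and every $\bd f\in\cF^T$,
\[
R_x^{\wh{\bd\gamma},\bd f}(\cG')\le2\wh V_0+C_\cF\sqrt{2\theta rT}+2C_\cF\theta .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Compared with Theorem~2 of \cite{GRW}, the relaxation is doubled and the error \eqref{eq:staterr} is replaced by terms that do not involve the algorithm.

\begin{remark}
Several parts of the construction have precedents. Obtaining an action and an auxiliary target from a one-step game, given a good response to each move of the opponent, is the idea of response-based approachability \cite{Bernstein}. Modifying the costs so that a learner may ignore constraints appears in \cite{Cutkosky}, and choosing actions by optimizing a one-step regret bound appears in \cite{Lattimore}. What we add is the use of the controlled law $w_t$ as the argument of the potential, with its decrease supplied by Lemma~\ref{lem:sdpi}.
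\end{remark}

\section{Derivations of explicit algorithms}\label{sec:algorithms}

From now on $\cF=[-1,1]^{\sZ}$ and $\cG'=\cG$. Let $\sX_0$ be the support of $\pi_{P_0}$. It is closed under all actions and, by Proposition~\ref{pps:radius}, contains the support of every $\pi_\nu$. Applying linear programming duality to the supremum over $\nu$ turns the steering step into
\begin{align*}
\text{minimize}\quad&\|w\otimes P-q\|_1+\ave{q,m}+\lambda\qquad\text{over }P\in\cM,\ m\in\cF,\ h\in\Reals^{\sX_0},\ \lambda\in\Reals\\
\text{subject to}\quad&\alpha\log\frac{w(x)}{wK_P(x)}-m(x,u)+\sum_{y\in\sX_0}K(y|x,u)h(y)-h(x)\le\lambda,\qquad x\in\sX_0,\ u\in\sU .
\end{align*}
This is a convex program with $O(SA)$ variables and constraints. Using feasible solutions within $\varepsilon$ of optimal adds $\varepsilon T$ to Proposition~\ref{pps:track}, and hence to the regret bounds.

\subsection{Full information}

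Let $r=\min\{\log S,\theta\log A\}$ and take the corresponding $w_1$ from Proposition~\ref{pps:radius}. Put $q_1=w_1\otimes P_0$, $L=r+\log A$ and $\eta=\sqrt{2L/T}$. We use the exponential weights relaxation
\begin{equation}\label{eq:ew}
\wh V_t(g^t)=\frac1\eta\log\big\langle q_1,e^{-\eta(g_1+\dots+g_t)}\big\rangle+\frac L\eta+\frac{\eta(T-t)}2,\qquad q_t\propto q_1e^{-\eta(g_1+\dots+g_{t-1})}.
\end{equation}

\begin{theorem}\label{thm:full}
The relaxation \eqref{eq:ew} is admissible, and for all $x$ and $\bd f$ the associated strategy satisfies
\[
R_x^{\wh{\bd\gamma},\bd f}\le2\sqrt{2T(r+\log A)}+\sqrt{2\theta rT}+2\theta,\qquad r=\min\{\log S,\theta\log A\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:full}.\end{proof}

\subsection{Bandit feedback}

Proposition~\ref{pps:track} holds for every sequence of proposals, so it also holds pathwise for random ones. Taking $e_t$ to be the sign of $p_t-q_t$ controls $\|p_t-q_t\|_1$, and this pays for the bias of an estimator whose denominator is at least $q_t$.

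We borrow four standard devices: a delay of order $\tau\log T$ in using observations \cite{Neu}, implicit exploration \cite{Kocak}, a maximum of two probabilities in the denominator \cite{Jin}, and the comparison of delayed weights with weights that look ahead \cite{Gyorgy}. Let
\[
N=1+\lceil\tau\log(2T)\rceil,\qquad\eta=\sqrt{\frac{\log(SA)}{TS(A+3N)}},\qquad Z_t=(X_t,U_t),\qquad\ell_t=\frac{1+f_t}2 .
\]
\begin{center}
\begin{tabular}{|l|}
\hline
Let $w_1$ be uniform, $r=\log S$, and $\alpha$ as in \eqref{eq:radius}\\
for $t=1,\dots,T$\\
\quad Set $q_t\propto\exp\big(-\eta\sum_{1\le s\le t-N}g_s\big)$ and compute $P_t,m_t,p_t,w_{t+1}$ from \eqref{eq:recursion}\\
\quad Draw $U_t\sim P_t(\cdot|X_t)$ and observe $\ell_t(Z_t)$\\
\quad Set $d_t(z)=\max\{p_t(z),q_t(z)\}+1/T$ and $\wh\ell_t(z)=\one\{t\ge N,\ Z_t=z\}\,\ell_t(z)/d_t(z)$\\
\quad Set $g_t=\wh\ell_t+(1-m_t)/2$\\
end for\\
\hline
\end{tabular}
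\end{center}

\begin{theorem}\label{thm:bandit}
Assume \eqref{eq:mix}. For all $x$ and $\bd f$, the regret of this bandit strategy is at most
\[
4\sqrt{TS(A+3N)\log(SA)}+\sqrt{2\theta T\log S}+2SA+2\min\{N,T\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:bandit}.\end{proof}

\section{Lower bounds}\label{sec:lower}

A natural adversary holds a random cost fixed for about $\tau$ rounds. However, the agent can then learn the cost and move to a cheap state before it changes. Long paths between states would prevent this, but they cannot be built when $S$ is much smaller than $\tau$. Instead, we charge each action in advance for any benefit it brings during the current phase. This is a time-dependent form of potential-based shaping \cite{Ng}.

Consider kernels
\begin{equation}\label{eq:reset}
K(\cdot|x,u)=\kappa K'(\cdot|x,u)+(1-\kappa)\zeta,
\end{equation}
which \emph{reset} to a fixed $\zeta\in\cP(\sX)$ with probability $1-\kappa$ and otherwise follow a kernel $K'$. They all satisfy \eqref{eq:mix}. Call $\sY\subset\sX$ a set of \emph{traps} if $\zeta(\sY)=0$, if $K'(y|y,u)=1$ for all $y\in\sY$ and all $u$, and if $K'(\sY|x,u)\le1-\kappa$ for all $x\notin\sY$ and all $u$.

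Let $b=\min\{\lfloor\tau\rfloor,T\}$ and $M=\lfloor T/b\rfloor$. For $1\le j\le M$, phase $j$ consists of the $b$ rounds starting at $t_j=(j-1)b+1$. Put $B_i=(1-\kappa^i)/(1-\kappa)$, and note that
\begin{equation}\label{eq:phases}
B_b\ge b/e,\qquad bM\ge T/2 .
\end{equation}
Given functions $\sigma_1,\dots,\sigma_M:\sX\to[-1,1]$ that vanish outside $\sY$, define for $t$ in phase $j$
\begin{equation}\label{eq:shaped}
f_t(x,u)=B_{jb-t+1}\,\sigma_j(x)-B_{jb-t}\sum_yK(y|x,u)\sigma_j(y),
\end{equation}
and let $f_t=0$ for $t>bM$.

\begin{lemma}\label{lem:shaped}
The costs \eqref{eq:shaped} take values in $[-1,1]$, and every strategy satisfies
\[
R_x^{\bd\gamma,\bd f}=B_b\Big[\sum_{j=1}^M\E\,\sigma_j(X_{t_j})-\min_{\nu\in\cG}\sum_{j=1}^M\ave{\pi_\nu,\sigma_j}\Big].
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:shaped}.\end{proof}

Thus the expected cost of a phase depends on the agent only through its state at the start of that phase. Write
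\[
\Gamma\deq\log A+\tau\min\{\log S,\tau\log A\}.
\]

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that, for all $S,A\ge2$ and $\tau,T\ge1$,
\[
V_{\rm full}\ge c\min\{T,\sqrt{T\Gamma}\},\qquad V_{\rm band}\ge c\min\big\{T,\sqrt{TS(A+\tau)}\big\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{corollary}\label{cor:minimax}
There are universal constants $c,C>0$ such that, for all $S,A\ge2$ and $\tau,T\ge1$,
\begin{align*}
c\min\{T,\sqrt{T\Gamma}\}&\le V_{\rm full}\le13\min\{T,\sqrt{T\Gamma}\},\\
c\min\big\{T,\sqrt{TS(A+\tau)}\big\}&\le V_{\rm band}\le C\min\big\{T,\sqrt{TS(A+\tau\log(2T))\log(SA)}\big\}.
\end{align*}
\end{corollary}
\begin{proof}See Appendix~\ref{app:minimax}.\end{proof}

When $A\le S$, $\tau$ is large and $T\gg\tau r$, the term $\sqrt{2\theta rT}$ dominates the bound of Theorem~\ref{thm:full}. The corresponding term in Theorem~\ref{thm:main} therefore cannot be reduced, in general, by more than a constant factor.

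\section{Conclusions}\label{sec:conclusions}

Steering the law of the state reduces a uniformly mixing online MDP to a stateless prediction problem, with no stability requirement on the predictor. This determines the full-information minimax regret up to a constant and the bandit minimax regret up to logarithms. We have not closed the logarithmic gap in the bandit case. The proofs also use the one-step contraction \eqref{eq:mix} and exact knowledge of $K$. It would be interesting to find versions of Lemma~\ref{lem:steer} for policies that mix only over several steps, and for kernels that must be learned.

\appendix

\section{Proof of Lemma~\ref{lem:steer}}\label{app:steer}

Let $\bar J(P,m)=\sup_{\nu,f}J(P,m;\nu,f)\in(-\infty,+\infty]$. Relative entropy is lower semicontinuous, hence so is $\bar J$, and it attains its minimum on the compact set $\cM\times\cF$.

Let $\sX'$ be the union of the supports of $\pi_\nu$ over $\nu\in\cG'$. By hypothesis $w>0$ on $\sX'$. For $\delta\in(0,1)$, let $\cM_\delta=\{(1-\delta)P+\delta P_0:P\in\cM\}$. If $y\in\sX'$, invariance gives $\nu\in\cG'$ and $(x,u)$ with $\nu(x,u)K(y|x,u)>0$. Then $x\in\sX'$, and
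\[
wK_P(y)\ge w(x)\,\frac\delta A\,K(y|x,u)>0\qquad\text{for all }P\in\cM_\delta .
\]
For $P\in\cM_\delta$, the bracket in \eqref{eq:J} is therefore finite and equals
\[
\sum_{y\in\sX'}\pi_\nu(y)\log\frac{w(y)}{wK_P(y)} .
\]
This expression is linear in $\nu$. It is convex in $P$ because $wK_P$ is linear in $P$. Consequently $J$ is continuous on $(\cM_\delta\times\cF)\times(\cG'\times\cF)$, jointly convex in $(P,m)$, and jointly affine in $(\nu,f)$. Both factors are compact and convex, so the minimax theorem \cite{Sion} gives
\begin{equation}\label{eq:swap}
\min_{\cM\times\cF}\bar J\le\min_{\cM_\delta\times\cF}\bar J=\max_{(\nu,f)\in\cG'\times\cF}\ \min_{(P,m)\in\cM_\delta\times\cF}J(P,m;\nu,f).
\end{equation}

Fix $(\nu,f)$ and respond with $m=f$ and $P=(1-\delta)P_\nu+\delta P_0$. Let $s=\|w-\pi_\nu\|_1$. The proposal $q$ cancels, and the first two terms of \eqref{eq:J} sum to
\[
\ave{w\otimes P-\pi_\nu\otimes P_\nu,f}\le C_\cF(s+2\delta).
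\]
We have $wK_P\ge(1-\delta)wK_{P_\nu}$ entrywise, and $\pi_\nu=\pi_\nu K_{P_\nu}$. Lemma~\ref{lem:sdpi} and Pinsker's inequality give
\[
D(\pi_\nu\|wK_P)-D(\pi_\nu\|w)\le\log\frac1{1-\delta}-(1-\kappa)D(\pi_\nu\|w)\le\log\frac1{1-\delta}-\frac{s^2}{2\theta}.
\]
Since $C_\cF s-\alpha s^2/(2\theta)\le C_\cF^2\theta/(2\alpha)$ for all $s$, the right side of \eqref{eq:swap} is at most
\[
\frac{C_\cF^2\theta}{2\alpha}+2C_\cF\delta+\alpha\log\frac1{1-\delta}.
\]
Letting $\delta\to0$ proves the bound. At a minimizer $\bar J$ is finite, so $D(\pi_\nu\|wK_P)<\infty$ for every $\nu\in\cG'$.

\section{Proofs of Proposition~\ref{pps:track} and Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:steer} and induction, every $w_t$ covers $\cG'$, and
\[
\ave{p_t-q_t,e_t}+\ave{q_t-\nu,m_t}\le\alpha\big[D(\pi_\nu\|w_t)-D(\pi_\nu\|w_{t+1})\big]+\frac{C_\cF^2\theta}{2\alpha}.
\]
The sum over $t$ is at most $\alpha r+C_\cF^2\theta T/(2\alpha)=C_\cF\sqrt{2\theta rT}$. This proves the proposition.

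For the theorem, fix $\nu\in\cG'$. Since $\cF$ is convex and symmetric, $g_t\in\cF$. Summing \eqref{eq:admissible} gives $\sum_t\ave{q_t-\nu,g_t}\le\wh V_0$. Since $f_t=m_t+2g_t$,
\[
\ave{p_t-\nu,f_t}=\ave{p_t-q_t,f_t}+\ave{q_t-\nu,m_t}+2\ave{q_t-\nu,g_t}.
\]
Proposition~\ref{pps:track} with $e_t=f_t$ now yields
\begin{equation}\label{eq:virtual}
\sum_{t=1}^T\ave{p_t-\nu,f_t}\le C_\cF\sqrt{2\theta rT}+2\wh V_0 .
\end{equation}
The policy $P_t$ is a deterministic function of $f_1,\dots,f_{t-1}$, so the law $\mu_t$ of $X_t$ obeys $\mu_{t+1}=\mu_tK_{P_t}$. The sequence $w_t$ obeys the same recursion. By \eqref{eq:mix}, $\|\mu_t-w_t\|_1\le2\kappa^{t-1}$, and hence
\[
\sum_{t=1}^T\big[\E f_t(X_t,U_t)-\ave{p_t,f_t}\big]=\sum_{t=1}^T\ave{(\mu_t-w_t)\otimes P_t,f_t}\le2C_\cF\theta .
\]
Add this to \eqref{eq:virtual} and maximize over $\nu$.

\section{Proof of Proposition~\ref{pps:radius}}\label{app:radius}

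The first claim holds because entropy is nonnegative. For the second, fix $\nu\in\cG$ and let $v_n=\pi_\nu K_{P_0}^n$. Entrywise, $K_{P_0}\ge K_{P_\nu}/A$. By Lemma~\ref{lem:sdpi} and invariance of $\pi_\nu$ under $K_{P_\nu}$,
\[
D(\pi_\nu\|v_{n+1})\le\log A+D(\pi_\nu\|v_nK_{P_\nu})\le\log A+\kappa D(\pi_\nu\|v_n).
\]
Since $D(\pi_\nu\|v_0)=0$, we get $D(\pi_\nu\|v_n)\le\theta\log A$ for all $n$. By \eqref{eq:mix}, $v_n\to\pi_{P_0}$, and the claim follows by lower semicontinuity.

\section{Proof of Theorem~\ref{thm:full}}\label{app:full}

For $g_t\in[-1,1]^{\sZ}$, Hoeffding's lemma \cite[Lemma~A.1]{PLG} gives
\[
\wh V_t(g^t)-\wh V_{t-1}(g^{t-1})=\frac1\eta\log\ave{q_t,e^{-\eta g_t}}-\frac\eta2\le-\ave{q_t,g_t}.
\]
For $\nu\in\cG$, the chain rule gives $D(\nu\|q_1)\le D(\pi_\nu\|w_1)+\log A\le L$. With $G=\sum_tg_t$, Jensen's inequality gives
\[
\log\ave{q_1,e^{-\eta G}}\ge-\eta\ave{\nu,G}-D(\nu\|q_1),
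\]
so $\wh V_T(g^T)\ge-\ave{\nu,G}$. Thus \eqref{eq:admissible} holds. Finally $\wh V_0=L/\eta+\eta T/2=\sqrt{2LT}$, and Theorem~\ref{thm:main} applies with $C_\cF=1$.

\section{Proof of Theorem~\ref{thm:bandit}}\label{app:bandit}

Let $\cH_t$ be the $\sigma$-field generated by $Z_1,\dots,Z_t$, trivial for $t\le0$. By induction, $q_t,w_t,P_t,m_t,p_t,d_t$ are $\cH_{t-N}$-measurable and $g_t$ is $\cH_t$-measurable. Also $0\le\ell_t\le1$ and $0\le g_t\le\wh\ell_t+1$. Fix $\nu\in\cG$.

\paragraph{The conditional law of the state.}
For $t\ge N$, let $\bar\mu_t$ be the law of $X_t$ given $\cH_{t-N}$. The policies $P_{t-N+1},\dots,P_t$ are fixed by this conditioning. Hence the conditional law of $Z_t$ is $\bar p_t=\bar\mu_t\otimes P_t$. Moreover, $\bar\mu_t$ and $w_t$ are images of two distributions under the same product $K_{P_{t-N+1}}\cdots K_{P_{t-1}}$. By \eqref{eq:mix},
\begin{equation}\label{eq:close}
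\|\bar p_t-p_t\|_1=\|\bar\mu_t-w_t\|_1\le2\kappa^{N-1}\le1/T .
\end{equation}
In particular $\bar p_t\le d_t$ entrywise.

We will also use the following fact. If $\phi:\sZ\to[0,1]$ is $\cH_{s-1}$-measurable and $\sum_u\phi(x,u)\le1$ for every $x$, then
\begin{equation}\label{eq:fact}
\E\ave{\phi,\wh\ell_s}\le S .
\end{equation}
For $s<N$ this is trivial. For $s\ge N$, note that $d_s(x,u)\ge(w_s(x)+1/T)P_s(u|x)$. Conditioning first on $(\cH_{s-1},X_s)$ and then on $\cH_{s-N}$, and using \eqref{eq:close}, we get
\[
\E\ave{\phi,\wh\ell_s}\le\E\sum_u\frac{P_s(u|X_s)\phi(X_s,u)}{d_s(X_s,u)}\le\E\frac1{w_s(X_s)+1/T}=\E\sum_x\frac{\bar\mu_s(x)}{w_s(x)+1/T}\le S .
\]

\paragraph{The bias.}
For $t\ge N$, let $\bar\ell_t=\E[\wh\ell_t|\cH_{t-N}]=\ell_t\bar p_t/d_t$. Then $\bar\ell_t\le\ell_t$, and
\[
\ave{\bar p_t,\ell_t}-\ave{q_t,\bar\ell_t}=\ave{d_t-q_t,\bar\ell_t}\le\sum_z\big(d_t(z)-q_t(z)\big)=\frac12\|p_t-q_t\|_1+\frac{SA}T .
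\]
It follows that
\[
\E\ell_t(Z_t)-\ave{\nu,\ell_t}\le\E\Big[\ave{q_t-\nu,\wh\ell_t}+\frac12\|p_t-q_t\|_1\Big]+\frac{SA}T+\one\{t<N\}.
\]
This also holds for $t<N$, since then $\wh\ell_t=0$ and the left side is at most $1$. Substitute $\ave{q_t-\nu,\wh\ell_t}=\ave{q_t-\nu,g_t}+\frac12\ave{q_t-\nu,m_t}$ and sum over $t$. Applying Proposition~\ref{pps:track} on each sample path with $e_t={\rm sign}(p_t-q_t)$, we obtain
\begin{equation}\label{eq:bias}
\sum_{t=1}^T\big[\E\ell_t(Z_t)-\ave{\nu,\ell_t}\big]\le\E\sum_{t=1}^T\ave{q_t-\nu,g_t}+\frac12\sqrt{2\theta T\log S}+SA+\min\{N,T\}.
\end{equation}

\paragraph{The delayed weights.}
Let $W_t=\sum_z\exp(-\eta\sum_{s=1}^tg_s(z))$ and $\tilde q_t=W_t^{-1}\exp(-\eta\sum_{s=1}^tg_s)$, with empty sums for $t\le0$. Thus $q_t=\tilde q_{t-N}$. By Jensen's inequality,
\[
\log\frac{W_{t-1}}{W_t}=\log\ave{\tilde q_t,e^{\eta g_t}}\ge\eta\ave{\tilde q_t,g_t}.
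\]
Since $W_0=SA$ and $\log W_T\ge-\eta\sum_t\ave{\nu,g_t}$, summation gives
\begin{equation}\label{eq:btl}
\sum_{t=1}^T\ave{\tilde q_t-\nu,g_t}\le\frac{\log(SA)}\eta .
\end{equation}
In the rest of this paragraph $s$ ranges over $\max\{1,t-N+1\}\le s\le t$. Since $W_t\le W_{t-N}$, we have $\tilde q_t\ge q_t\exp(-\eta\sum_sg_s)\ge q_t(1-\eta\sum_sg_s)$. Also $q_t(z)\wh\ell_t(z)\le\one\{Z_t=z\}$. Therefore
\[
\ave{q_t-\tilde q_t,g_t}\le\eta\sum_s\big\langle q_t,(\wh\ell_t+1)(\wh\ell_s+1)\big\rangle\le\eta\sum_s\big[\wh\ell_s(Z_t)+\ave{q_t,\wh\ell_s}+2\big].
\]
For these $s$, both $q_t$ and $P_t$ are $\cH_{s-1}$-measurable. We apply \eqref{eq:fact} three times.
\begin{itemize}
\item With $\phi=q_t$, it gives $\E\ave{q_t,\wh\ell_s}\le S$.
\item With $\phi\equiv1/A$ and $s=t$, it gives $\E\wh\ell_t(Z_t)\le SA$.
\item With $\phi(x,u)=P_t(u|x)$ and $s<t$, after conditioning on $(\cH_{t-1},X_t)$, it gives
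\[
\E\wh\ell_s(Z_t)=\E\sum_uP_t(u|X_t)\wh\ell_s(X_t,u)\le\E\ave{\phi,\wh\ell_s}\le S.
\]
\end{itemize}
Hence $\E\ave{q_t-\tilde q_t,g_t}\le\eta\,(SA+N(2S+2))\le\eta S(A+3N)$. Together with \eqref{eq:btl}, this yields
\[
\E\sum_{t=1}^T\ave{q_t-\nu,g_t}\le\frac{\log(SA)}\eta+\eta TS(A+3N)=2\sqrt{TS(A+3N)\log(SA)} .
\]
Insert this in \eqref{eq:bias}. Since $f_t=2\ell_t-1$, the regret against $\nu$ is twice the left side of \eqref{eq:bias}, and the theorem follows.

\section{Proof of Lemma~\ref{lem:shaped}}\label{app:shaped}

Let $t$ be in phase $j$. If $x\in\sY$, then $f_t(x,u)=\sigma_j(x)$, because $B_{i+1}-\kappa B_i=1$. If $x\notin\sY$, then $|f_t(x,u)|\le B_{jb-t}(1-\kappa)\le1$. For every strategy and every $\nu\in\cG$,
\begin{align*}
\E f_t(X_t,U_t)&=B_{jb-t+1}\,\E\sigma_j(X_t)-B_{jb-t}\,\E\sigma_j(X_{t+1}),\\
\ave{\nu,f_t}&=(B_{jb-t+1}-B_{jb-t})\ave{\pi_\nu,\sigma_j}.
\end{align*}
Since $B_0=0$, the sums over the phase telescope to $B_b\,\E\sigma_j(X_{t_j})$ and $B_b\ave{\pi_\nu,\sigma_j}$.

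\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We give two constructions for each feedback model. The larger of the two resulting bounds has the claimed order. In each construction, $K$ is fixed, the cost sequence is drawn at random before play, and we bound the average regret of an arbitrary strategy. For independent uniform signs $\xi_i$, symmetry and Khintchine's inequality \cite[Lemma~A.9]{PLG} give
\begin{equation}\label{eq:khintchine}
\E\max\Big\{0,-\sum_{i=1}^n\xi_i\Big\}=\frac12\,\E\Big|\sum_{i=1}^n\xi_i\Big|\ge\frac12\sqrt{\frac n2}.
\end{equation}
Splitting time into one group per bit is a device from \cite{BenDavid}. The bandit arguments use the change-of-measure method of \cite{Auer}.

\paragraph{Full information: the term $\log A$.}
Take any kernel satisfying \eqref{eq:mix}. Let $k=\lfloor\log_2A\rfloor\ge\frac12\log A$, and label the actions by vectors in $\{0,1\}^k$, using every label. Let $k'=\min\{k,T\}$ and form $k'$ disjoint groups of $\lfloor T/k'\rfloor\ge T/(2k')$ rounds. In group $i$, set $f_t(x,u)=\xi_tu_i$; in the remaining rounds set $f_t=0$. The agent's expected cost is zero. Comparing with the best constant action and using \eqref{eq:khintchine}, we get
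\[
V_{\rm full}\ge\tfrac14\sqrt{k'T}=\tfrac14\min\{T,\sqrt{kT}\}.
\]

\paragraph{Full information: the term $\tau\min\{\log S,\tau\log A\}$.}
Define the positive integers
\[
k_0=\lfloor\log_2(S/2+1)\rfloor,\quad a=\min\{k_0,\lfloor\log_2A\rfloor\},\quad H=\min\{\lfloor\tau\rfloor,\lfloor k_0/a\rfloor\},\quad k=aH\le k_0.
\]
We have $S<2^{k_0+2}\le2^{3k_0}$. If $H=\lfloor k_0/a\rfloor$, then $k\ge k_0/2\ge\frac16\log_2S$. Otherwise $H=\lfloor\tau\rfloor$ and $a<k_0$, so $k=\lfloor\tau\rfloor\lfloor\log_2A\rfloor\ge\frac14\tau\log_2A$. In both cases,
\begin{equation}\label{eq:bits}
k\ge\tfrac16\min\{\log S,\tau\log A\}.
\end{equation}

Label the actions by letters of the alphabet $\{0,1\}^a$, using every letter. The states are the words of length less than $H$, together with the traps. The traps are the words of length $H$ that are nonzero as vectors in $\{0,1\}^k$. This uses $\sum_{i=0}^H2^{ai}-1\le2^{k+1}-2\le S$ states. Under $K'$, any remaining states lead to the empty word. In \eqref{eq:reset}, let $\zeta$ be the point mass at the empty word, which is also the initial state. Under an action with label $u$, the kernel $K'$ acts as follows.
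\begin{itemize}
\item A word $x$ of length less than $H-1$ moves to $xu$.
\item A word $x$ of length $H-1$ moves to $xu$ with probability $1-\kappa$ if $xu$ is a trap. In all other cases it stays in place.
\item A trap stays in place.
\end{itemize}
For a trap $y$ with parent $y^-$, consider a policy that spells out $y$, and let $\pi$ be its invariant law. No other trap has positive mass. The stationary chain is in $\{y^-,y\}$ exactly when none of the last $H-1$ transitions was a reset, so $\pi(y^-)+\pi(y)=\kappa^{H-1}$. Invariance at $y$ reads $\pi(y)=\kappa\pi(y)+\kappa(1-\kappa)\pi(y^-)$. Since $H\le\tau$,
\[
\pi(y)=\frac{\kappa^H}{1+\kappa}\ge\frac1{2e}.
\]
A policy that spells out the zero word gives no mass to traps.

Let $k'=\min\{k,M\}$ and form $k'$ disjoint groups of $\lfloor M/k'\rfloor$ phases. For phase $j$ in group $i$, set $\sigma_j(y)=\xi_jy_i$ on the traps, where $y_i$ is the $i$th bit of $y$. Set $\sigma_j=0$ in the remaining phases, and use the costs \eqref{eq:shaped}. The state $X_{t_j}$ is independent of $\xi_j$, so $\E\sigma_j(X_{t_j})=0$. Compare with the word whose $i$th bit is $1$ exactly when $i\le k'$ and the signs in group $i$ have negative sum. By Lemma~\ref{lem:shaped}, \eqref{eq:phases} and \eqref{eq:khintchine},
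\[
V_{\rm full}\ge\frac be\cdot\frac1{2e}\cdot\frac{\sqrt{k'M}}4\ge\frac1{8e^2}\min\Big\{\frac T2,\sqrt{\frac{bkT}2}\Big\}\ge\frac1{16e^2}\min\{T,\sqrt{\tau kT}\}.
\]
The last step uses that either $b=T$ or $b\ge\tau/2$. With \eqref{eq:bits} and the first construction, this proves the bound on $V_{\rm full}$.

\paragraph{Bandit feedback: the term $SA$.}
Let every $K(\cdot|x,u)$ be uniform, and let $\Delta=\frac14\min\{1,\sqrt{SA/T}\}$. Draw independent uniform actions $u^*(x)$, $x\in\sX$. Given these, let the $f_t(x,u)$ be independent signs with mean $-\Delta\one\{u=u^*(x)\}$.

Let $\PP_{x,u}$ be the joint law of the observations and of $(u^*(x'))_{x'\ne x}$, given $u^*(x)=u$. Let $\PP_{x,0}$ be the corresponding law when all costs at $x$ have mean zero. If $N_{x,u}$ counts the visits to $(x,u)$, the chain rule gives
\[
D(\PP_{x,0}\|\PP_{x,u})=-\tfrac12\log(1-\Delta^2)\,\E_{x,0}N_{x,u}\le\Delta^2\,\E_{x,0}N_{x,u}.
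\]
The law of the states does not depend on actions or costs, so $\sum_{x,u}\E_{x,0}N_{x,u}=T$.

Let $\gamma_t(u|x)$ be the probability, given the earlier observations, that the agent plays $u$ if $X_t=x$. For $t\ge2$, the state $X_t$ is uniform and independent of the past and of $u^*$. Pinsker's and Jensen's inequalities give
\[
\PP\{U_t=u^*(X_t)\}=\frac1{SA}\sum_{x,u}\E_{x,u}\gamma_t(u|x)\le\frac1{SA}\sum_{x,u}\E_{x,0}\gamma_t(u|x)+\Delta\sqrt{\frac T{2SA}}\le\frac1A+\frac14\le\frac34 .
\]
For $t=1$ this probability is $1/A$. The agent's expected cost is thus at least $-3\Delta T/4$, while that of the policy $u^*$ is $-\Delta T$. Hence $V_{\rm band}\ge\frac1{16}\min\{T,\sqrt{SAT}\}$.

\paragraph{Bandit feedback: the term $S\tau$.}
If $T<\tau$, the full-information bound is already of order $T$. Assume $T\ge\tau$, so that $\tau/2\le b\le\tau$. Form $n=\lfloor S/2\rfloor\ge S/3$ disjoint pairs of states $\{x_i,y_i\}$. The traps are the $y_i$, the reset law $\zeta$ is uniform on the $x_i$, and the initial state is $x_1$. Under $K'$, one distinguished action moves $x_i$ to $y_i$ with probability $1-\kappa$; in all other cases the state stays in place. The index $I_t$ of the pair containing $X_t$ is determined by the resets alone.

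Draw independent uniform signs $v_1,\dots,v_n$. Given these, let the $\sigma_j(y_i)$ be independent signs with mean $\Delta v_i$, where
\[
\Delta=\frac1{16\sqrt{6+4M/n}},
\]
and use the costs \eqref{eq:shaped}. Consider the policy that takes the distinguished action at $x_i$ exactly when $v_i=-1$. It gives each such $y_i$ stationary mass $\kappa/(n(1+\kappa))\ge1/(4n)$, and the other traps none. Thus
\begin{equation}\label{eq:comparator}
\E\min_{\nu\in\cG}\sum_{j=1}^M\ave{\pi_\nu,\sigma_j}\le-M\Delta/8 .
\end{equation}

Let $\omega$ collect the reset times, the reset destinations, the coins used by $K'$ and the agent's random seeds, all independent of the signs. During phase $j'$, the costs in pair $i$ depend only on $\sigma_{j'}(y_i)$. Let $\cO_j$ be the $\sigma$-field generated by $\omega$ and by those $\sigma_{j'}(y_i)$, $j'<j$, for which pair $i$ was visited in phase $j'$. Then $X_{t_j}$ is $\cO_j$-measurable. Write $I=I_{t_j}$, and let $N_j$ be the number of earlier phases in which pair $I$ was visited.

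Given $\omega$, the information in $\cO_j$ about $v_I$ consists of $N_j$ conditionally independent signs with mean $\Delta v_I$. Denote their joint laws under $v_I=\pm1$ by $Q_\pm$. Then $D(Q_+\|Q_-)=N_j\Delta\log\frac{1+\Delta}{1-\Delta}\le4N_j\Delta^2$, so
\[
\E\Big[\,\big|\E[v_I|\cO_j]\big|\ \Big|\ \omega\Big]=\tfrac12\|Q_+-Q_-\|_1\le\Delta\sqrt{2N_j}.
\]
Consequently,
\begin{equation}\label{eq:agent}
\E\sigma_j(X_{t_j})=\Delta\,\E\big[v_I\one\{X_{t_j}\in\sY\}\big]\ge-\Delta^2\sqrt{2\,\E N_j}.
\end{equation}

To bound $\E N_j$, fix $j'<j$. The probability of no reset between the last round of phase $j'$ and round $t_j$ is at most $\kappa^{(j-j'-1)b}$. Given that there is such a reset, $I$ is uniform and independent of the pairs visited in phase $j'$. The expected number of those pairs is at most $1+(b-1)(1-\kappa)\le2$. Summing over $j'$ and using $\kappa^b\le e^{-1/2}$, we get
\[
\E N_j\le\frac1{1-e^{-1/2}}+\frac{2M}n\le3+\frac{2M}n .
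\]
The right side of \eqref{eq:agent} is therefore at least $-\Delta/16$. Combining this with \eqref{eq:comparator}, Lemma~\ref{lem:shaped}, \eqref{eq:phases} and $M/n\le6T/(\tau S)$ gives
\[
V_{\rm band}\ge\frac{B_bM\Delta}{16}\ge\frac T{512\,e\sqrt{6+24T/(\tau S)}}\ge\frac{\min\{T,\sqrt{\tau ST}\}}{512\,e\sqrt{30}} .
\]
With the previous construction, this proves the bound on $V_{\rm band}$.

\section{Proof of Corollary~\ref{cor:minimax}}\label{app:minimax}

The lower bounds are Theorem~\ref{thm:lower}, and both values are at most $2T$. For full information we may therefore assume $T\ge\Gamma$. Since $\theta\le2\tau$, the quantities in Theorem~\ref{thm:full} satisfy
\[
r+\log A\le2\Gamma,\qquad\theta r\le4\Gamma,\qquad2\theta\le\frac{4\Gamma}{\log2}\le\frac{4\sqrt{T\Gamma}}{\log2}.
\]
The regret is at most $(4+2\sqrt2+4/\log2)\sqrt{T\Gamma}\le13\sqrt{T\Gamma}$.

For bandit feedback we may assume $T\ge SA$. The claim then follows from Theorem~\ref{thm:bandit}, because $N\le4\tau\log(2T)$, $SA\le\sqrt{TSA}$ and $\min\{N,T\}\le\sqrt{NT}$.

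\end{document}
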